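# THE SPAN OF LOCAL CLASSIFIERS: NEAR-MINIMAX LIMITS FOR DATA-WEIGHTED ENSEMBLES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The feature method of Xie, Plis and Sarwate merges linear classifiers from $N$ sites, each holding $m$ samples, by using public data to choose a vector in their span. We determine the minimax error of the best vector in that span, over all local training algorithms, up to a factor $O(\log^4N)$. Features lie in the unit ball of $\mathbb R^d$ with $d\ge20N$. For the hinge loss with a risk minimizer of norm at most 3, the excess risk is $1/\sqrt{m+N}$, whereas pooling the data gives $O(1/\sqrt{mN})$. For the Huber loss with constant $h\le1/2$ and ridge parameter $m^{-1/2}\le\lambda\le1/36$, the excess regularized risk is $1/(\lambda(m+N+\lambda hNm))$. The lower bounds hold with or without privacy and for any amount of public data. The upper bounds use oracle weights and a non-private rule in which half of the sites train on one point. Ordinary training can be much worse: for $32/m\le\lambda\le1/36$, the span of $e^{\Omega(m)}$ non-private local support vector machines has the same worst-case error rate as one of them.

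***Index Terms***— distributed learning, ensemble learning, minimax lower bounds, support vector machines, Kolmogorov width

## 1. INTRODUCTION

Research groups that cannot exchange subject records can often exchange trained classifiers. They would like a combination of these classifiers to behave as if it had been trained on all of their data. In the *feature method*, studied by Xie, Plis and Sarwate [1] following [2], an aggregator uses public data to fit a linear combination of the local classifiers. The error bound in [1] contains an unspecified term $C_N$, and the scaling with the number of sites $N$ is left open. The authors observe that the span is typically the whole space when $N\ge d$. We ask how good the span can be when $d$ is a constant factor larger than $N$.

Existing results mostly concern particular estimators. Averaging attains the pooled rate for $N=O(m)$ when the loss has a Lipschitz Hessian and the other parameters are fixed [3]. The closest lower bound is that of Shamir, Srebro and Zhang [4]: averaging local empirical risk minimizers can be no better than using one site when $\lambda<1/(9\sqrt m)$. Optimal weights for ridge regression are studied in [5], and deterministic weights with server data in [6]. The one-round lower bounds in [7, 8] restrict the number of transmitted bits, and those in [7] do not apply to randomly partitioned data.

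In this paper each site may send any real vector computed from its data, and the weights are chosen with full knowledge of the distribution. Even then, for the hinge loss in high dimension, the $Nm$ samples are worth only about $m+N$ in the worst case. Smoothing the loss recovers part of the product, and we find how much for $m^{-1/2}\le\lambda\le1/36$.

A bias calculation cannot prove such a lower bound, because oracle weights may be huge and may cancel the bias. We instead couple the local data across a family of distributions, so that every possible span lies in one subspace of expected dimension at most $2N$. The optimal classifier encodes the function $\sigma\mapsto|\sigma^\top\theta|$ for a hidden $\theta$, and no such subspace approximates all of these functions.

The coupling is correlated rejection sampling [9, 10], and related couplings with few distinct values are studied in [11, 12]. The approximation step follows width bounds for neural networks [13], in the spectral form of [14]. Our upper bound combines stability [15], Maurey's sampling argument (see [13]), a variance-reduction inequality as in [16], and Kaczmarz-type steps [17].

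## 2. PROBLEM MODEL AND DEFINITIONS

Each of $N\ge2$ sites holds $m$ independent samples $(x,y)$ from a distribution $\mathcal P$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,+1\}$. We write $z=yx$ and call $f^\top z$ the *margin*. Our examples specify only $z$. The label is then an independent fair sign, and $x=yz$.

For $0\le h\le1/2$, let
$$\ell_h(t)=\max_{0\le\alpha\le1}\{\alpha(1+h-t)-h\alpha^2\}.$$
This is the hinge loss if $h=0$. Otherwise it is the Huber loss [18] used in [1], whose derivative is $1/(2h)$-Lipschitz. A maximizer $\alpha$ is called a *multiplier* at $t$. Multipliers are the negatives of subgradients, and they are characterized by
$$\alpha<1\Rightarrow t\ge1+h-2h\alpha,\qquad \alpha>0\Rightarrow t\le1+h-2h\alpha.\tag{1}$$

Put $L(f)=\mathbb E\,\ell_h(f^\top z)$ and $J(f)=L(f)+\frac\lambda2\|f\|^2$, so that $\lambda=2\Lambda$ in the notation of [1]. The minimizer $f_\lambda$ of $J$ is characterized by
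$$\lambda f_\lambda=\mathbb E[\alpha(z)z]\tag{2}$$
for some multipliers $\alpha(z)$ at $f_\lambda^\top z$. Empirical risk minimization (ERM) on a sample $S$ returns the minimizer $f_S$ of the empirical objective $J_S$.

Site $i$ sends $f_i=\mathsf{Alg}_i(D_i)\in\mathbb R^d$, where $D_i$ is its data set. The algorithms are arbitrary and may share randomness. In particular, they may be differentially private. For $V=\operatorname{span}\{f_1,\dots,f_N\}$, define
$$\mathcal G=\mathbb E\min_{f\in V}J(f)-J(f_\lambda),\qquad \mathcal D=\mathbb E\operatorname{dist}(f_\lambda,V)^2.$$
Strong convexity gives $\mathcal G\ge\lambda\mathcal D/2$. The feature method outputs a vector in $V$, so these quantities bound its errors from below for every public sample size. The letter $c$ denotes positive absolute constants.

## 3. AGGREGATION LIMITS

Our upper bounds use the following local rule.

> **Algorithm 1** Mixed local training
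>
> 1. Each of the first $\lceil N/2\rceil$ sites sends the ERM of its whole data set.
> 2. Each remaining site sends the ERM of its first data point.

**Theorem 1. (Effective sample size)** *Let $n=m+N+\lambda hNm$.*

*(a) If $0<\lambda\le1$, Algorithm 1 satisfies $\mathcal G\le38/(\lambda n)$ for every $d$ and $\mathcal P$.*

*(b) If $m^{-1/2}\le\lambda\le1/36$ and $d\ge20N$, then for any local algorithms there is a distribution with*
$$\mathcal D\ge\frac{c}{\lambda^2n\log^4N}.$$

In the range of part (b), the minimax values of $\mathcal G$ and $\mathcal D$ are therefore $1/(\lambda n)$ and $1/(\lambda^2n)$, up to the logarithmic factor. The benchmark in [1] is the best vector of $V$ for the unregularized risk $L$. The next theorem addresses that benchmark, with no restriction on the norm of the combination.

**Theorem 2. (Hinge risk)** *Let $h=0$, and consider distributions for which $L$ has a global minimizer $f^*$ with $\|f^*\|\le3$.*

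*(a) Algorithm 1 with $\lambda=(m+N)^{-1/2}$ satisfies $\mathbb E\inf_VL-L(f^*)\le43/\sqrt{m+N}$.*

*(b) If $d\ge20N$, then for any local algorithms there is such a distribution with*
$$\mathbb E\inf_{f\in V}L(f)-L(f^*)\ge\frac{c}{\sqrt{m+N}\,\log^4N}.$$

Both lower bounds remain valid, with the same proofs, when sites send several vectors each and $N$ counts the vectors. Under the hinge loss, attaining the pooled rate with many sites thus takes nearly as many vectors as data points.

Algorithm 1 discards data deliberately. Our last result shows what can happen when every site trains on all of its data, as in the non-private baseline of [1].

**Theorem 3. (Ordinary local training)** *Let $\lambda\le1/36$ and $\lambda h\le10^{-5}$. Let $r$ be an integer with $1/\lambda\le r\le m/16$ and $\lambda hr\le1$. There is a distribution on $\mathbb R^{r+2}$ such that, if every site sends the ERM of its whole data set, then with probability at least $1-5Ne^{-cr}$,*
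$$\operatorname{dist}(f_\lambda,V)^2\ge\frac{c}{\lambda^2m}.$$

One site already has mean squared error at most $4/(\lambda^2m)$. For the hinge loss with $32/m\le\lambda\le1/36$, we may take $r=\lfloor m/16\rfloor$. Then $e^{\Omega(m)}$ sites improve the worst case by only a constant factor, even when their number far exceeds the dimension.

## 4. PROOFS

### 4.1. Two lemmas

A *sign family with bias $\gamma$* is a family $\mathcal P_\theta$, $\theta\in\{\pm1\}^r$, whose samples are generated as follows. A type is drawn from a finite set. Among the types, $r$ are indexed by $j=1,\dots,r$ and carry a random sign of mean $\gamma\theta_j$. The sample is a fixed function of the type, the sign and independent auxiliary randomness. Only the laws of the signs depend on $\theta$.

Let $T(k)$ be the total variation distance between $k$ independent signs of mean $\gamma$ and $k$ of mean $-\gamma$. Their Hellinger affinity is $(1-\gamma^2)^{k/2}$, so
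$$T(k)\le\sqrt{1-(1-\gamma^2)^k}\le\gamma\sqrt k.\tag{3}$$

**Lemma 1. (A common subspace)** *Fix local algorithms and a sign family with $\gamma\le1/(4\sqrt{rm})$. On one probability space there are random subspaces $W$ and $V_\theta\subseteq W$, $\theta\in\{\pm1\}^r$, such that $V_\theta$ has the law of $V$ under $\mathcal P_\theta$ and $\mathbb E\dim W\le2N$.*

*Proof.* A site's *record* is its list of types and signs. Let $p_\theta$ be the mass function of the record, and set $p^+=\max_\theta p_\theta$ and $p^-=\min_\theta p_\theta$. Let $k_j$ count type $j$. By (3), $\sum_jT(k_j)\le\gamma\sqrt{rm}\le1/4$. Given the types, the maximum and minimum factor over $j$. Hence
$$\sum_Sp^+(S)=\mathbb E\prod_j(1+T(k_j))\le e^{1/4},\qquad \sum_Sp^-(S)=\mathbb E\prod_j(1-T(k_j))\ge\tfrac34.$$

Independently for each site, draw records $S_1,S_2,\dots$ with law proportional to $p^+$, and uniform variables $U_1,U_2,\dots$ on $[0,1]$. The first record with $U_tp^+(S_t)\le p_\theta(S_t)$ has law $p_\theta$. For every $\theta$, it occurs no later than the first $t$ with $U_tp^+(S_t)\le p^-(S_t)$. This stopping time has mean at most $\frac43e^{1/4}<2$.

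Draw the auxiliary randomness and the algorithms' coins once, independently of the records. Let $W$ be spanned by the sites' outputs on all records up to their stopping times. Let $V_\theta$ be spanned by their outputs on the records selected for $\theta$. ∎

In the rest of this subsection and in Sections 4.2 and 4.3, $r$ is the smallest even integer with $Q=2^{r-1}\ge4N$. Then $4\le r<5+\log_2N$, $Q<16N$ and $1+r+Q\le20N$.

Fix orthonormal vectors $e_0,e_1,\dots,e_r$, together with $Q$ further orthonormal vectors $u_{[\sigma]}$ indexed by the pairs $[\sigma]=\{\sigma,-\sigma\}$, $\sigma\in\{\pm1\}^r$. Identify $\sigma$ with $\sum_j\sigma_je_j$. Let $U$ be the span of the $u_{[\sigma]}$, and put
$$G_\theta=\sum_{[\sigma]}|\sigma^\top\theta|\,u_{[\sigma]},\qquad\text{so that }\|G_\theta\|^2=Qr.$$

**Lemma 2. (Spectrum)** *For uniform $\theta$, $\mathbb E[G_\theta G_\theta^\top]\succeq I/r$ on $U$.*

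*Proof.* Let $\chi_A(\sigma)=\prod_{j\in A}\sigma_j$, and let $\hat g(A)$ be the Fourier coefficients of $|\sum_j\sigma_j|$. They vanish for odd $|A|$. The vectors $Q^{-1/2}\sum_{[\sigma]}\chi_A(\sigma)u_{[\sigma]}$ with $|A|$ even form an orthonormal basis of $U$. In this basis $G_\theta$ has coordinates $\sqrt Q\,\hat g(A)\chi_A(\theta)$, so the eigenvalues are $Q\hat g(A)^2$. We have $\hat g(\emptyset)\ge1$.

Now write $r=2q+2$ and $|A|=2j+2$, and assume $1,2\in A$. For even $Y$, the average of $\sigma_1\sigma_2|\sigma_1+\sigma_2+Y|$ over $\sigma_1,\sigma_2$ is $\mathbf 1\{Y=0\}$. When the other $2q$ signs sum to zero, their elementary symmetric polynomials have generating function $(1-t^2)^q$. With $b_k=4^{-k}\binom{2k}k$, symmetry therefore gives
$$|\hat g(A)|=b_q\frac{\binom qj}{\binom{2q}{2j}}=\frac{b_jb_{q-j}}{\binom qj}.$$
The standard bounds $b_k\ge(4k+1)^{-1/2}$ and $\binom qj\le2^q/\sqrt{q+1}$ yield $Q\hat g(A)^2\ge(2q+2)/(2q+1)^2\ge1/r$. ∎

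Let $V_U$ and $W_U$ denote the projections of $V$ and $W$ onto $U$. Under the hypothesis of Lemma 1, draw $\theta$ uniformly and independently of the coupling. The two lemmas give
$$\mathbb E\operatorname{dist}(G_\theta,V_U)^2\ge\mathbb E\operatorname{dist}(G_\theta,W_U)^2\ge\frac{Q-2N}r\ge\frac Q{2r}.\tag{4}$$

### 4.2. Proof of Theorem 1(b)

It suffices to bound the average of $\mathcal D$ over a family of distributions.

*Case 1: $\lambda hr\le1/64$.* Set
$$\eta=\sqrt{16\lambda h+\frac1{4Q}},\quad \gamma=\min\Big\{\frac1{4\sqrt{rm}},\eta\Big\},\quad w=\frac\gamma{r\eta},\quad \tau=\frac{\eta w}{8\lambda},\quad \kappa=\frac w{16\lambda Q}.$$
Then $\eta^2r\le3/8$, $wr\le1$ and $\eta\tau=2hw+\kappa/2$. Also $\tau=\gamma/(8r\lambda)\le1/2$, because $\lambda\ge m^{-1/2}$. The number
$$s=4(1+h)\lambda-\frac w4\,\mathbb E_\sigma(\sigma^\top\theta)_+$$
does not depend on $\theta$ and lies in $[-1/4,6\lambda]$. Define a sign family in the unit ball as follows.

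- With probability $1/2$, $z=se_0$.
- With probability $1/4$, $z=\pm e_j$, where $j$ is uniform and the sign has mean $\gamma\theta_j$.
- With probability $1/4$, $z=z_\sigma=\frac12e_0-\eta\sigma+\frac12u_{[\sigma]}$, where $\sigma$ is uniform.

We claim that
$$f_\lambda=2(1+h)e_0+\tau\theta+\kappa G_\theta.\tag{5}$$
At this vector the first two kinds of points have margin at most $1/2$, so $\alpha=1$ is a multiplier for them. The margin of $z_\sigma$ is
$$1+h-\eta\tau\,\sigma^\top\theta+\tfrac\kappa2|\sigma^\top\theta|.$$
It equals $1+h-2hw\,\sigma^\top\theta$ if $\sigma^\top\theta>0$, and is at least $1+h$ otherwise. Hence $\alpha(z_\sigma)=w(\sigma^\top\theta)_+\in[0,1]$ satisfies (1). Since $\mathbb E_\sigma[(\sigma^\top\theta)_+\sigma]=\theta/2$,
$$\mathbb E[\alpha(z)z]=\Big(\frac s2+\frac w8\mathbb E_\sigma(\sigma^\top\theta)_+\Big)e_0+\Big(\frac\gamma{4r}-\frac{\eta w}8\Big)\theta+\frac w{16Q}G_\theta.$$
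This is $\lambda$ times the right side of (5), so the claim follows from (2).

By (4), the average of $\mathcal D$ is at least
$$\frac{\kappa^2Q}{2r}=\frac1{512\lambda^2r^3\max\{Q,\ 4rm+256r\lambda hQm\}}\ge\frac c{\lambda^2r^4n}.$$

*Case 2: $\lambda hr>1/64$.* Here an Assouad-type argument suffices. Take $\theta$ uniform on $\{\pm1\}^{4N}$. Let $z$ be a uniformly chosen coordinate vector of $\mathbb R^{4N}$, multiplied by a sign of mean $\gamma\theta_j$ when coordinate $j$ is chosen, where $\gamma=m^{-1/2}$. Then (2) holds with $\alpha=1$ and $f_\lambda=\gamma\theta/(4N\lambda)$.

Given all data and coins, the $\theta_j$ are independent. Let $\mu_j$ be their conditional means. The total count $k_j$ of coordinate $j$ has mean at most $m/4$, so $\mathbb E|\mu_j|=\mathbb E\,T(k_j)\le1/2$ by (3). The conditional covariance is at most $I$, and $\dim V\le N$. Therefore
$$\mathbb E\operatorname{dist}(\theta,V)^2\ge\sum_j\mathbb E(1-\mu_j^2)-N\ge N.$$
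The average of $\mathcal D$ is thus at least $1/(16\lambda^2Nm)\ge1/(1024\lambda^2rn)$. ∎

### 4.3. Proof of Theorem 2(b)

Set $\gamma=1/(4\sqrt{rm})$, $\tau=r^{-1/2}$, $b=1/(8\sqrt{Qr})$ and $\eta=\min\{\gamma/(2r),1/(2\sqrt Q)\}$.

Let $g$ be uniform on a centered sphere in $U$, with radius chosen so that $\mathbb E(g^\top v)_+=b\|v\|$ for all $v\in U$. A coordinate of a uniform unit vector in $U$ has mean absolute value at least $1/\sqrt{3Q}$, so this radius is at most $1/4$.

The points $e_0/2$ and $-e_0/4$ each receive probability $2/5$. Each of the following three kinds of points receives probability $1/15$:

- $(\frac12-\frac\tau4)e_0\pm\frac12e_j$, where $j$ is uniform and the sign has mean $\gamma\theta_j$;
- $\frac12e_0-\eta\sigma+\frac12u_{[\sigma]}$, where $\sigma$ is uniform;
- $\frac12e_0+g$.

This is a sign family in the unit ball. We modify an arbitrary $f$ in two steps without increasing $L$.

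First, the loss from $e_0/2$ and $-e_0/4$ exceeds its value at $f^\top e_0=2$ by at least $|f^\top e_0-2|/10$. The remaining loss is $1/10$-Lipschitz in that coordinate. We may therefore set $f^\top e_0=2$.

Second, with $t=\theta_jf^\top e_j$, the signed points of index $j$ now contribute
$$\frac1{60r}\big[(1+\gamma)(\tau-t)_++(1-\gamma)(\tau+t)_+\big].$$
This exceeds its value at $t=\tau$ by at least $\gamma|t-\tau|/(30r)$. The remaining loss is $\eta/15$-Lipschitz in $t$, and $\eta\le\gamma/(2r)$. We may therefore set $f^\top e_j=\tau\theta_j$ for all $j$.

Let $v$ be the component of $f$ in $U$, which these steps leave unchanged. The risk is now a constant plus $\Phi(v)/15$, where
$$\Phi(v)=\tfrac12\mathbb E_\sigma\big(2\eta\tau\,\sigma^\top\theta-v_{[\sigma]}\big)_++b\|v\|.$$
Put $F=2\eta\tau G_\theta$, $R=\|F\|=2\eta\sqrt Q\le1$ and $a=F^\top v/R$. Then $\Phi(F)=bR$. The coordinates of $F/R$ lie in $[0,\sqrt{r/Q}]$, so the first term of $\Phi(v)$ is at least
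$$\frac1{4Q}\sum_{[\sigma]}(F_{[\sigma]}-v_{[\sigma]})_+\ge2b(R-a)_+.$$
It follows that
$$\Phi(v)-\Phi(F)\ge b\big(|R-a|+\|v\|-a\big)\ge\frac b{2R}\operatorname{dist}(F,\mathbb Rv)^2.\tag{6}$$

To check the last inequality, note that the parenthesis is at least $R$ if $a\le0$. If $a>0$, let $\varphi$ be the angle between $F$ and $v$. When $\|v\|\ge R$ we have $\|v\|-a\ge R(1-\cos\varphi)$, and otherwise $R-a\ge R(1-\cos\varphi)$. Finally, $1-\cos\varphi\ge\frac12\sin^2\varphi$.

Thus $f^*=2e_0+\tau\theta+F$ minimizes $L$ globally, and $\|f^*\|^2\le6$. For $f\in V$ we have $\mathbb Rv\subseteq V_U$. By (4) and (6), the expected excess risk, averaged over $\theta$, is at least
$$\frac b{30R}\cdot\frac{R^2}{2r^2}=\frac\eta{240r^{5/2}}\ge\frac1{1920\,r^4\sqrt{m+N}}.\qquad∎$$

### 4.4. Proofs of Theorems 1(a) and 2(a)

We recall the stability argument of [15]. If two samples of size $k$ differ in one point, adding their strong convexity inequalities shows that their ERMs are within distance $2/(\lambda k)$. Exchanging a sample point with a fresh point then gives
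$$\mathbb E[J(f_S)-J(f_\lambda)]+\mathbb E[J_S(f_\lambda)-J_S(f_S)]=\mathbb E[J(f_S)-J_S(f_S)]\le\frac2{\lambda k}.\tag{7}$$
Both terms on the left are nonnegative. Taking $k=m$ gives $\lambda m\mathcal G\le2$ and $\mathbb E\|f_1-f_\lambda\|^2\le4/(\lambda^2m)$.

By (1) and (2), the ERM of a single point $z$ is a positive multiple of $z$. Hence $V$ contains $\lfloor N/2\rfloor\ge N/3$ independent data points, and it contains their ERM. By (7), $\lambda N\mathcal G\le6$.

It remains to prove $\lambda^2hNm\,\mathcal G\le30$, since the three bounds add up to Theorem 1(a). If $\lambda hN<2$, this follows from the first bound. Assume $\lambda hN\ge2$, and let $k=\lfloor N/4\rfloor\ge N/8$. Select points $z_1,\dots,z_k,z'_1,\dots,z'_k\in V$ from distinct one-point sites.

Let $S$ be a sample of size $m$ with first point $Z$, and define
$$\beta(z)=\mathbb E\big[\ell_h'(f_S^\top Z)-\ell_h'(f_\lambda^\top Z)\mid Z=z\big].$$
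By (2) and exchangeability, $f_\lambda-\mathbb Ef_S=\mathbb E[\beta(z)z]/\lambda$. Smoothness and convexity give
$$\ell_h(t')-\ell_h(t)-\ell_h'(t)(t'-t)\ge h\big(\ell_h'(t')-\ell_h'(t)\big)^2.$$
Average this over the points $z$ of $S$, with $t=f_S^\top z$ and $t'=f_\lambda^\top z$. Since $\nabla J_S(f_S)=0$, the averaged left side is at most $J_S(f_\lambda)-J_S(f_S)$. Jensen's inequality and (7) yield $\mathbb E\beta(z)^2\le2/(\lambda hm)$.

The vector
$$v_0=\frac1{\lceil N/2\rceil}\sum_{i\le\lceil N/2\rceil}f_i+\frac1{\lambda k}\sum_{t=1}^k\beta(z_t)z_t$$
lies in $V$ and has mean $f_\lambda$. Its summands are independent, so
$$\mathbb E\|v_0-f_\lambda\|^2\le\frac8{\lambda^2mN}+\frac{16}{\lambda^3hmN}\le\frac{20}{\lambda^3hmN}.$$

To pass from distance to risk, write $\Delta_t=v_t-f_\lambda$ and define $v_t=v_{t-1}-(\Delta_{t-1}^\top z'_t)z'_t\in V$. Then
$$\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2-(\Delta_{t-1}^\top z'_t)^2,$$
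and $z'_t$ is independent of $\Delta_{t-1}$. Smoothness also gives
$$J(v_t)-J(f_\lambda)\le\frac1{4h}\mathbb E_z(\Delta_t^\top z)^2+\frac\lambda2\|\Delta_t\|^2.$$
Averaging over $0\le t<k$ and telescoping, we obtain
$$\mathcal G\le\Big(\frac1{4hk}+\frac\lambda2\Big)\mathbb E\|\Delta_0\|^2\le\frac{3\lambda}2\cdot\frac{20}{\lambda^3hmN}=\frac{30}{\lambda^2hNm}.$$
This proves Theorem 1(a).

For Theorem 2(a), use $\mathbb E\inf_VL\le J(f^*)+\mathcal G\le L(f^*)+\frac92\lambda+\frac{38}{\lambda(m+N)}$. ∎

### 4.5. Proof of Theorem 3

We construct a point that has a positive multiplier in the population but, with high probability, multiplier zero at every site. Use orthonormal vectors $e_0,\dots,e_r,u$, and set
$$p=\frac1{8r},\qquad s=1-h-\frac p{4\lambda}\in(0,1),\qquad B=\frac{3+s}8,$$
$$\varepsilon=\frac{\sqrt{r/m}}{2500},\qquad\zeta=\frac1{4\lambda\sqrt r},\qquad t=\frac{\zeta\varepsilon}2,\qquad\xi=1+h-t+\frac\zeta8.$$
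Give probabilities $3/4$, $p$ (for each $j=1,\dots,r$) and $1/8$ to the points
$$z_0=\sqrt{\lambda/B}\,e_0,\qquad z_j=sz_0+\tfrac12e_j,\qquad z_*=\xi z_0-\frac1{2\sqrt r}\sum_{j=1}^re_j+\tfrac12u.$$
We have $0\le\xi\le3/2+\zeta/8$ and $\|z_0\|^2\le3\lambda$. Thus $\xi\|z_0\|\le1/2$, and all points lie in the unit ball.

For $f=\lambda^{-1}\sum_{j=0}^ra_jz_j$, put $A=\sum_{j\ge1}a_j$. Its margins are
$$M=f^\top z_0=\frac{a_0+sA}B,\qquad f^\top z_j=sM+\frac{a_j}{4\lambda},\qquad f^\top z_*=\xi M-\zeta A.\tag{8}$$

*The population solution.* Let $J^0$ be $J$ with the loss of $z_*$ omitted. Its minimizer $g$ has $a_0=3/8$ and $a_j=p$. Indeed, the margins are then $1$ and $1-h$, with multipliers $1/2$ and $1$. By (8), $g^\top z_*=1+h-t$.

Let $a_*=\alpha(z_*)/8$ in condition (2) for $f_\lambda$. Then $f_\lambda$ minimizes $J^0(f)-a_*z_*^\top f$, so $\|f_\lambda-g\|\le a_*/\lambda$. If $a_*<1/8$, (1) gives
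$$1+h-16ha_*\le f_\lambda^\top z_*\le1+h-t+a_*/\lambda.$$
Hence $a_*\ge\lambda t/2$, which also holds if $a_*=1/8$. Consequently
$$u^\top f_\lambda=\frac{a_*}{2\lambda}\ge\frac t4=\frac1{80000\,\lambda\sqrt m}.\tag{9}$$

*A typical local sample.* Let $\hat p_j$ be the empirical frequency of $z_j$ at one site. For $j\ge1$ put $\delta_j=\hat p_j-p$, and let $Y=\sum_j(\delta_j)_+$.

Each $m\delta_j$ has variance $\nu^2\ge m/(16r)\ge1$ and fourth moment at most $4\nu^4$. Hölder's inequality gives $\mathbb E|m\delta_j|\ge\nu/2$, so $\mathbb EY\ge\sqrt{r/m}/16>155\varepsilon$. Changing one sample changes $Y$ by at most $1/m$. By the inequalities of Hoeffding and McDiarmid, with probability at least $1-5e^{-2m\varepsilon^2}$,
$$|\hat p_0-\tfrac34|\le\varepsilon,\qquad\Big|\sum_j\delta_j\Big|\le\varepsilon,\qquad Y\ge154\varepsilon.\tag{10}$$

*The local solution.* Assume (10), and let $\hat g$ minimize the empirical objective with the loss of $z_*$ omitted. By (2), it has the form used in (8), with $a_j=\hat p_j\alpha_j$ for multipliers $\alpha_j$. Put $\Delta=1/8-A$ and $\mu=1-M$, so that $B\mu=3/8-a_0+s\Delta$.

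If $\mu>0$, then $a_0<3/8+\Delta_+\le1/2$. Since $\hat p_0\ge2/3$, we have $\alpha_0<1$, and (1) gives $\mu\le2h(a_0-\hat p_0/2)/\hat p_0$. In all cases, therefore,
$$\mu_+\le3h(\Delta_++\varepsilon).\tag{11}$$

Let $\rho_j=\hat p_j-a_j\ge0$. The margin of $z_j$ is $1-h-s\mu+(\delta_j-\rho_j)/(4\lambda)$. If $\delta_j>0$ and $a_j>0$, then (1) bounds this margin by $1-h+2h\rho_j/p$. Thus
$$(\delta_j)_+\le(1+64\lambda hr)\rho_j+4\lambda\mu_+.$$
This inequality is immediate if $\delta_j\le0$ or $a_j=0$. Sum it over $j\ge1$, using (11), $\lambda hr\le1$ and $\sum_j\rho_j\le\Delta+\varepsilon$. The result is $Y\le77(\Delta_++\varepsilon)$. By (10) we get $\Delta\ge\varepsilon$, and then $\mu\le6h\Delta$.

Since $\lambda h\sqrt r\le\sqrt{\lambda h}\le1/288$, we have $6h\xi\le9h+3\zeta/8\le\zeta/2$. By (8),
$$\hat g^\top z_*=1+h-t+\zeta\Delta-\xi\mu\ge1+h-t+\zeta\Delta/2\ge1+h.$$
Zero is therefore a multiplier for $z_*$, and $\hat g$ is the site's ERM. It is orthogonal to $u$. A union bound over the sites, together with (9), completes the proof. ∎

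## 5. CONCLUSION AND FUTURE WORK

For $d\ge20N$ and $m^{-1/2}\le\lambda\le1/36$, the span of $N$ local classifiers has minimax effective sample size $m+N+\lambda hNm$, up to a factor $O(\log^4N)$. Neither more public data nor a different local learner can improve on this while the output stays in the span. Conversely, suppose the feature method uses the loss $\ell_h$ and penalizes the norm of the combined classifier by $\frac\lambda2\|f\|^2$. Applying (7) inside $V$ shows that $m_0$ public samples then give expected excess regularized risk at most $\mathcal G+2/(\lambda m_0)$.

Our results concern surrogate risk and parameter error, not misclassification error. We have not determined the exact logarithmic factor, or whether Theorem 1(b) extends to $\lambda<m^{-1/2}$. Algorithm 1 exposes individual data points, so the minimax rate under differential privacy also remains open. Our lower bounds apply to it but may not be tight.

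## 6. REFERENCES

[1] L. Xie, S. Plis, and A. D. Sarwate, "Data-weighted ensemble learning for privacy-preserving distributed learning," in *ICASSP*, 2016.

[2] A. D. Sarwate, S. M. Plis, J. A. Turner, M. R. Arbabshirani, and V. D. Calhoun, "Sharing privacy-sensitive access to neuroimaging and genetics data: a review and preliminary validation," *Frontiers in Neuroinformatics*, vol. 8, 2014.

[3] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *JMLR*, vol. 14, 2013.

[4] O. Shamir, N. Srebro, and T. Zhang, "Communication efficient distributed optimization using an approximate Newton-type method," in *ICML*, 2014.

[5] E. Dobriban and Y. Sheng, "WONDER: Weighted one-shot distributed ridge regression in high dimensions," *JMLR*, vol. 21, 2020.

[6] P. Tepavčević, D. Jakovetić, and M. Savić, "One-shot distributed learning via weighted averaging with server-side information," arXiv:2611.04700, 2026.

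[7] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NIPS*, 2015.

[8] S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," *JMLR*, vol. 22, 2021.

[9] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *Journal of the ACM*, vol. 49, 2002.

[10] T. Holenstein, "Parallel repetition: Simplifications and the no-signaling case," in *STOC*, 2007.

[11] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

[12] B. Phan, G. Flamich, A. Khisti, and S. Asoodeh, "Multi-marginal couplings for Metropolis-Hastings," arXiv:2605.12807, 2026.

[13] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Transactions on Information Theory*, vol. 39, 1993.

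[14] L. Wu and J. Long, "A spectral-based analysis of the separation between two-layer neural networks and linear methods," *JMLR*, vol. 23, 2022.

[15] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, vol. 2, 2002.

[16] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NIPS*, 2013.

[17] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *Journal of Fourier Analysis and Applications*, vol. 15, 2009.

[18] O. Chapelle, "Training a support vector machine in the primal," *Neural Computation*, vol. 19, 2007.
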